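\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\PROB}{\mathbb P}
\newcommand{\EXP}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\cls}{\mathcal P(\alpha,\beta,d)}
\newcommand{\bX}{\mathbf X}
\newcommand{\net}{\mathbf X(\gamma)}
\newcommand{\hY}{\widehat Y}
\newcommand{\hP}{\widehat P}
\newcommand{\IND}[1]{\mathbb I_{\{#1\}}}
\newcommand{\gpc}{g^{\mathrm{PC}}_{n,\gamma}}

\title{On the Optimal Compression Rate of Prototype Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

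\begin{abstract}
We determine how many prototypes a nearest-neighbor rule must store in order to
classify at the minimax rate. Under $\beta$-H\"older smoothness, the strong
density condition in dimension $d$, and the $\alpha$-Tsybakov margin condition,
Kerem and Weiss proved that OptiNet attains this rate while storing a fraction
$n^{-2\beta/(2\beta+d)}$ of the sample. They left open what the margin condition
can add. We show that the optimal fraction is of order
$n^{-\beta(2+\alpha)/(2\beta+d)}$ when $\alpha\beta<d$, and $(\log n)/n$ when
$\alpha\beta=d$. A condensed version of OptiNet attains it in any doubling metric
space. The matching lower bound holds for one fixed distribution, even if the
learner knows that distribution and may place prototypes anywhere. We also show
that ProtoComp, the compression scheme of Kerem and Weiss, is optimal for
$\alpha\beta<1$ but not in general. Finally, we give a rule with no tuning
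parameters that is universally consistent in every separable metric space and
attains both optimal rates, with no logarithmic loss, whenever $\alpha\beta<d$.
\end{abstract}

\section{Introduction}

A classifier that fits the data and can be rebuilt from a few of the samples
generalizes well \citep{LW86}. This paper concerns the converse question: how
much of the sample does an accurate classifier need to keep? In non-parametric
classification, the best possible error rates are known for the standard
families of distributions \citep{AT07}. For the amount of data that must be
retained to achieve them, only upper bounds appear to be available. We give
matching upper and lower bounds for prototype rules.

\paragraph{Prototype learning rules.}
A prototype rule stores a list of labeled points and answers a query with the
label of the closest one \citep[Chapter 19]{DGL96}. Proto-$k$-NN
\citep{XK18,GW21} stores a random subsample, labeled by $k$-nearest-neighbor
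votes. Proto-NN \citep{GW21} labels a random subsample by votes inside the
Voronoi cells. OptiNet \citep{HKSW21} does the same with a net of the sample.
The last two are universally consistent in every separable metric space.

Suppose that the class probabilities are $\beta$-H\"older on $\R^d$, that the
strong density condition holds, and that the Tsybakov margin condition holds
with exponent $\alpha\le d/\beta$. The minimax excess error is then of order
$n^{-\beta(1+\alpha)/(2\beta+d)}$. Proto-$k$-NN attains it while storing a
fraction $n^{-2\beta/(2\beta+d)}$ of the sample, and \citet{KW23} proved the same
for OptiNet. They noted that this fraction does not depend on $\alpha$, and
proposed ProtoComp, which deletes the prototypes whose Voronoi neighbors all
agree with them. They bounded the size of its output under a geometric margin
condition, and left the case of the Tsybakov condition open.

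Later work has dealt mainly with the error. \citet{BPS25,BPS26} proved pointwise
minimax bounds for Proto-NN and OptiNet in regression, and \citet{GKW26} obtained
classification rates for Proto-NN in metric spaces. In these works the positions
of the prototypes do not depend on the labels. A separate literature, starting
with \citet{Hart68}, condenses a given labeled set without changing the
predictions on it \citep{GKN14,FM20,GSW24}. Its finite-sample size bounds depend
on the geometry of that set, and its hardness results concern computation on
worst-case inputs.

\paragraph{Main contributions.}
Our main result is that for $\alpha\beta<d$ the optimal pair of rates is
\begin{equation}\label{eq:pair}
\text{excess error}\asymp n^{-\frac{\beta(1+\alpha)}{2\beta+d}},
\qquad
\text{compression rate}\asymp n^{-\frac{\beta(2+\alpha)}{2\beta+d}}.
\end{equation}
This improves the compression rate of \citet{KW23} by the factor
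$n^{\alpha\beta/(2\beta+d)}$ under their own assumptions. For $\alpha\beta=d$,
order $\log n$ prototypes are necessary and sufficient. The upper bound
(Theorem~\ref{thm:upper}) holds in doubling metric spaces. The lower bound
(Theorem~\ref{thm:lower}) holds for every prototype rule and every norm on $\R^d$.

Second, we bound the compression rate of ProtoComp under the Tsybakov condition
(Theorem~\ref{thm:pc}). It is optimal when $\alpha\beta<1$, but ProtoComp can
retain polynomially many prototypes where a bounded number suffices.

Third, for $\alpha\beta<d$ we remove both the geometric assumptions and the need
to know the parameters. A thinned version of Proto-$k$-NN attains
\eqref{eq:pair} in any separable metric space, under a generalized Lipschitz
condition that allows unbounded support (Theorem~\ref{thm:metric}). A selection
procedure that controls error and size together (Theorem~\ref{thm:select}) then
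gives a single universally consistent rule that attains \eqref{eq:pair}.

Several ingredients are borrowed. The condensing step of Theorem~\ref{thm:upper}
is the relaxed selective subset algorithm of \citet{FM20}; our contribution is
its analysis on noisy labels. The exponent $d-\alpha\beta$, which counts the
cells of small margin, is familiar from active learning and bandits
\citep{Minsker12,PR13}. The closest work in that area is by \citet{NS20}, whose
active learner returns a 1-NN rule on points spaced according to their estimated
margins. That learner is given the smoothness and margin parameters, and its
guarantee concerns the number of label queries, up to logarithmic factors.

\section{Problem setup}

Let $(\X,\rho)$ be a separable metric space, let $\Y=\{1,\dots,M\}$, and let
$(X,Y)$ be a random pair in $\X\times\Y$. We write $\mu$ for the law of $X$, $S$
for its support, and $P_j(x)=\PROB\{Y=j\mid X=x\}$. A classifier $g$ has error
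$L(g)=\PROB\{g(X)\ne Y\}$. The Bayes classifier $g^*$ selects a label that
maximizes $P_j(x)$, and $L^*=L(g^*)$. With $P_{(1)}\ge P_{(2)}$ the two largest
class probabilities, put
\[
\eta(x)=P_{(1)}(x)-P_{(2)}(x),\qquad
\Delta_j(x)=P_{(1)}(x)-P_j(x),\qquad
\Ex_p(g)=\int\Delta_{g(x)}(x)^p\,\mu(dx).
\]
Thus $\Ex_1(g)=L(g)-L^*$ is the excess error. The second moment $\Ex_2$ will be
needed for adaptation.

The learner receives independent copies $\D_n=((X_i,Y_i))_{i\le n}$ of $(X,Y)$,
with $n\ge2$, and further independent copies $\bX'_n=(X'_i)_{i\le n}$ of $X$.
Obtaining both by splitting one sample affects only the constants.

\paragraph{Notation.}
$B_r(x)$ is the open ball and $\lambda$ is the Lebesgue measure. A set is
$r$-separated if its distinct points are at distance at least $r$. Positive
constants $C,c$ may differ between occurrences. They depend only on $M$, on the
parameters in the stated conditions and, in Theorem~\ref{thm:lower}, on the norm.
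We write $a\asymp b$ for $cb\le a\le Cb$. Ties between labels go to the smaller
label. The proofs are in the supplementary material.

\subsection{Prototype learning rules}

A \emph{prototype classifier} $g$ is given by a nonempty finite list of labeled
points, whose length we denote by $|g|$. It assigns to $x$ the label of the
nearest point in the list, with ties resolved in favor of the earlier point.
Sublists inherit the order. The Voronoi cell $V_q$ is the set of all $x$ whose
nearest prototype is $q$. The \emph{compression rate} of a rule $g_n$ is
$\EXP|g_n|/n$.

\textbf{OptiNet} at scale $\gamma$ scans $\bX'_n$ and greedily selects a maximal
$\gamma$-separated subset $\net$, called the net. Each $q\in\net$ receives the
most frequent label $\hY(q)$ among the samples of $\D_n$ in $V_q$.

\textbf{Condensed OptiNet} adds one pass. For $q\in\net$ let
\[
e(q)=\min\{\rho(q,z): z\in\net,\ \hY(z)\ne\hY(q)\},\qquad \min\emptyset=\infty .
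\]
Scan the net, and keep $q$ unless a previously kept point lies within distance
$e(q)/5$ of it. The kept points retain their labels, and $g_{n,\gamma}$ denotes
the resulting classifier. Up to the scanning order, this pass is Algorithm~1 of
\citet{FM20} with their parameter set to $4$. It uses $O(|\net|^2)$ distance
evaluations and requires no tuning.

\section{Error and compression}

We begin with the family of distributions.

\begin{definition}\label{def:class}
Let $\alpha>0$, $0<\beta\le1$ and $d\ge1$. A distribution belongs to $\cls$ if
there are $\kappa>0$ and $H,c^*,D\ge1$ such that the strong density, H\"older and
margin conditions
\begin{align}
\mu(B_r(x))&\ge\kappa r^d, && x\in S,\ 0<r\le1, \label{eq:sdc}\\
|P_j(x)-P_j(z)|&\le H\rho(x,z)^\beta, && x,z\in S,\ j\in\Y, \label{eq:holder}\\
\mu\{\eta\le t\}&\le c^*t^\alpha, && t>0, \label{eq:margin}
\end{align}
hold, and $S$ is doubling: for $0<r\le R$, an $r$-separated subset of $S$ that
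lies in a ball of radius $R$ has at most $(3R/r)^D$ points.
\end{definition}

In $\R^d$ the doubling condition always holds with $D=d$. Hence $\cls$ contains
every distribution covered by Theorem~1 of \citet{KW23}. Put
\[
\gamma_n=n^{-\frac1{2\beta+d}},\qquad
\Phi_a(\gamma)=
\begin{cases}
\gamma^{-a}, & a>0,\\
\log(2/\gamma), & a=0,\\
1, & a<0.
\end{cases}
\]

\begin{theorem}\label{thm:upper}
For every distribution in $\cls$ and every $\gamma\in[\gamma_n,1]$, condensed
OptiNet satisfies
\[
\EXP\,\Ex_p(g_{n,\gamma})\le C\gamma^{\beta(p+\alpha)}\quad(p=1,2),
\qquad
\EXP|g_{n,\gamma}|\le C\,\Phi_{d-\alpha\beta}(\gamma).
\]
\end{theorem}

For $\gamma=\gamma_n$ the excess error is $O(n^{-\beta(1+\alpha)/(2\beta+d)})$,
which is the minimax rate in $\R^d$ when $\alpha\beta\le d$
\citep[Theorem 3.5]{AT07}. The compression rate is at most a constant times
\begin{equation}\label{eq:rates}
n^{-\frac{\beta(2+\alpha)}{2\beta+d}}\ \text{ if }\alpha\beta<d,\qquad
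\frac{\log n}{n}\ \text{ if }\alpha\beta=d,\qquad
\frac1n\ \text{ if }\alpha\beta>d.
\end{equation}
As an example, take $\alpha=\beta=1$ and $d\ge2$. \citet{KW23} obtain the rate
$n^{-2/(2+d)}$ in general, and $n^{-3/(2+d)}\log n$ under a geometric margin
condition with a smooth decision boundary. Theorem~\ref{thm:upper} gives
$n^{-3/(2+d)}$ with neither assumption.

The gain has a simple source. Around a point of margin $t$, the Bayes label is
constant up to distance $r\asymp t^{1/\beta}$. The points of margin about $t$
have mass $O(t^\alpha)$, so $O(r^{\alpha\beta-d})$ prototypes serve all of them.
Condensing finds such a spacing at all levels $t$ at once, and the mislabeled net
points turn out to cost only a constant factor.

No rule can do better.

\begin{theorem}\label{thm:lower}
Let $\X=\R^d$ with any norm, and let $\alpha>0$ and $0<\beta\le1$ satisfy
$\alpha\beta\le d$. There is a two-class distribution in $\cls$, with $X$ uniform
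on a compact set, such that for every $K\ge1$ and every prototype classifier $g$
with $K$ prototypes in $\R^d$,
\[
L(g)-L^*\ge
\begin{cases}
c\,K^{-\frac{\beta(1+\alpha)}{d-\alpha\beta}}, & \alpha\beta<d,\\[2pt]
c\,2^{-(d+\beta)K}, & \alpha\beta=d.
\end{cases}
\]
\end{theorem}

Both bounds are convex in $K$. By Jensen's inequality they also bound
$\EXP L(g_n)-L^*$ from below for any prototype rule $g_n$, with $K=\EXP|g_n|$.
Therefore a rule that attains the minimax error rate on this one distribution has
a compression rate of at least the order \eqref{eq:rates}. For $\alpha\beta>d$,
\eqref{eq:rates} is optimal because $|g_n|\ge1$.

The two theorems match along the whole trade-off. For $\alpha\beta<d$ and any
$\varepsilon\in[\gamma_n^{\beta(1+\alpha)},1]$, order
$\varepsilon^{-(d-\alpha\beta)/(\beta(1+\alpha))}$ prototypes are sufficient for
excess error $O(\varepsilon)$, and are necessary in the worst case.

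\section{Further compression}

\subsection{ProtoComp under the Tsybakov condition}

ProtoComp, applied to OptiNet as in Theorem~3 of \citet{KW23}, retains
$q\in\net$ if there is an $x\in V_q$ whose second nearest net point has a label
other than $\hY(q)$. If no point qualifies, it retains a single one. Let $\gpc$
be the resulting classifier.

\begin{theorem}\label{thm:pc}
Let $\X=\R^d$ with the Euclidean metric, and let $\gamma\in[\gamma_n,1]$.
\begin{enumerate}
\item[(a)] For every distribution in $\cls$,
$\ \EXP|\gpc|\le C\gamma^{-(d-1)}\,\Phi_{1-\alpha\beta}(\gamma)$.
\item[(b)] If $d\ge2$, there is a distribution that belongs to $\cls$ for all
$\alpha$ and $\beta$, and for which $\EXP|\gpc|\ge c\gamma^{-(d-1)/2}$.
\end{enumerate}
\end{theorem}

For $\alpha\beta<1$ the bound in (a) is $C\gamma^{-(d-\alpha\beta)}$, which is
optimal. For $\alpha\beta=1$ it is within a logarithmic factor of optimal. On the
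distribution in (b), condensed OptiNet keeps $O(1)$ prototypes on average. The
difference arises because ProtoComp preserves the decision boundary even outside
the support.

\subsection{General metric spaces}

We now drop the doubling condition, and replace \eqref{eq:sdc} and
\eqref{eq:holder} by a single weaker condition.

\begin{definition}
The generalized Lipschitz condition with exponent $0<s\le1$ holds if, for some
$H\ge1$,
\begin{equation}\label{eq:gl}
|P_j(x)-P_j(z)|\le H\,\mu\big(B_{\rho(x,z)}(x)\big)^s,
\qquad x,z\in S,\ j\in\Y.
\end{equation}
\end{definition}

Conditions of this type are due to \citet{CD14}, \citet{DGW18} and \citet{GW21}.
Considering the cases $\rho(x,z)\le1$ and $\rho(x,z)>1$ shows that \eqref{eq:sdc}
and \eqref{eq:holder} imply \eqref{eq:gl} with $s=\beta/d$ and constant
$H\kappa^{-s}$. Assuming \eqref{eq:margin}, \eqref{eq:gl} and that spheres have
measure zero, \citet{GW21} showed that Proto-$k$-NN has excess error
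$O(n^{-s(1+\alpha)/(2s+1)})$ at compression rate $n^{-2s/(2s+1)}$.

\textbf{Thinned Proto-$k$-NN} is defined for $1\le k<n$ as follows. Let
$\hP_j(z)$ be the frequency of label $j$ among the $k$ nearest neighbors of $z$
in $\D_n$, with ties broken by index. Let $\widehat\eta(z)$ be the difference
between the two largest frequencies. Put $m=\lceil n/k\rceil$ and
\[
\vartheta_i=k^{-\frac{\log i}{2\log m}}\,\log^2\!\Big(\frac{\mathrm e m}{i}\Big),
\qquad i=1,\dots,m.
\]
For $i\le m$, keep $X'_i$ if $\widehat\eta(X'_i)\le\vartheta_i$, and give it the
label that maximizes $\hP_j(X'_i)$. Call the resulting classifier
$\widetilde g_{n,k}$. The thresholds decrease from $\vartheta_1>2$ to
$\vartheta_m=k^{-1/2}$. So the first point is always kept, and late points are
kept only where the vote is close.

\begin{theorem}\label{thm:metric}
Let $(\X,\rho)$ be any separable metric space. Assume \eqref{eq:margin} and
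\eqref{eq:gl} with $\alpha s<1$. If
$\frac12n^{2s/(2s+1)}\le k\le n^{2s/(2s+1)}$, then
\[
\EXP\,\Ex_p(\widetilde g_{n,k})\le Cn^{-\frac{s(p+\alpha)}{2s+1}}\quad(p=1,2),
\qquad
\frac{\EXP|\widetilde g_{n,k}|}{n}\le Cn^{-\frac{s(2+\alpha)}{2s+1}}.
\]
\end{theorem}

For $s=\beta/d$ these are the rates \eqref{eq:pair}. By Theorem~\ref{thm:lower}
with $d=1$ and $\beta=s$, this compression rate is optimal for every $s$.

\section{Adaptation}

The choices of $\gamma$ and $k$ above depend on unknown exponents. Minimizing the
error on a hold-out sample adapts to the margin \citep{BM06}, but it gives no
bound on the size of the winner. We use a criterion that controls both.

Let $\G$ be a finite family of prototype classifiers, and take an independent
validation sample of size $n$. Let $N(g,g')$ count the validation points on which
$g$ is wrong and $g'$ is right. With $0/0=0$, put
\begin{equation}\label{eq:select}
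T(g,g')=\frac{\big(N(g,g')-N(g',g)\big)_+^2}{N(g,g')+N(g',g)},
\qquad
\widehat g\in\operatorname*{arg\,min}_{g\in\G}
\Big\{|g|+\max_{g'\in\G}T(g,g')\Big\}.
\end{equation}
Here $T$ is a one-sided form of the statistic of \citet{McNemar47}. Selection by
pairwise comparisons follows \citet{Tsybakov04}, \citet{Birge06} and
\citet{GL11}. What we add is that $T(g,g')$ is controlled by $n\Ex_2(g)$,
whatever the competitor $g'$. In Theorems~\ref{thm:upper} and \ref{thm:metric},
at the optimal tuning and for $\alpha\beta<d$ and $\alpha s<1$ respectively, the
bounds on $n\Ex_2(g)$ and on $|g|$ have the same order.

\begin{theorem}\label{thm:select}
Assume \eqref{eq:margin} with $\alpha\ge0$, where $\alpha=0$ imposes no
restriction. Let
\[
\omega=\min_{g\in\G}\Big\{\Ex_2(g)+\frac{|g|}{n}\Big\}+\frac{\log(2n|\G|)}{n}.
\]
With probability at least $1-n^{-2}$ over the validation sample,
\[
\frac{|\widehat g|}{n}\le C\omega
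\qquad\text{and}\qquad
L(\widehat g)-L^*\le C\omega^{\frac{1+\alpha}{2+\alpha}}.
\]
\end{theorem}

Now let $\G$ consist of $\widetilde g_{n,k}$ for $k=1,2,4,\dots$ smaller than
$n$, together with Proto-NN on the first $\lceil\sqrt n\rceil$ points of
$\bX'_n$. Let $\widehat g_n$ be selected by \eqref{eq:select}. This rule has no
parameters.

\begin{corollary}\label{cor:adapt}
In every separable metric space and for every distribution,
$\EXP L(\widehat g_n)\to L^*$ and $\EXP|\widehat g_n|/n\to0$. Whenever
\eqref{eq:margin} and \eqref{eq:gl} hold with $0<\alpha s<1$,
\[
\EXP L(\widehat g_n)-L^*\le Cn^{-\frac{s(1+\alpha)}{2s+1}},
\qquad
\frac{\EXP|\widehat g_n|}{n}\le Cn^{-\frac{s(2+\alpha)}{2s+1}}.
\]
In particular, $\widehat g_n$ attains \eqref{eq:pair} on every class $\cls$ with
$\alpha\beta<d$.
\end{corollary}

\section{Conclusion}

The margin exponent governs the size of an optimal prototype rule as well as its
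error. For $\alpha\beta<d$, the minimax error is the optimal compression rate
raised to the power $(1+\alpha)/(2+\alpha)$, and both can be attained without
knowing any parameter.

Our study is theoretical, and we have not tried to optimize constants. Three
questions remain open. We do not know the exact worst-case rate of ProtoComp for
$\alpha\beta\ge1$ and $d\ge2$. At $\alpha\beta=d$ our selection bound loses a
logarithmic factor in the error, which may be avoidable. Finally, smoothness
$\beta>1$ is not covered, and there the piecewise linear boundaries of Euclidean
prototype rules may become a limitation.

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{AT07}
Audibert, J.-Y.; and Tsybakov, A.~B. 2007. Fast learning rates for plug-in
classifiers. \emph{Ann. Statist.}, 35(2): 608--633.

\bibitem[Bettinger et~al.(2025)]{BPS25}
Bettinger, J.; Portier, F.; and Saumard, A. 2025. On the pointwise and sup-norm
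errors for local regression estimators. arXiv:2507.07132.

\bibitem[Bettinger et~al.(2026)]{BPS26}
Bettinger, J.; Portier, F.; and Saumard, A. 2026. Pointwise convergence of purely
random partition estimators: from random trees to prototype rules.
arXiv:2608.08360.

\bibitem[Birg\'e(2006)]{Birge06}
Birg\'e, L. 2006. Model selection via testing: an alternative to (penalized)
maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
42(3).

\bibitem[Blanchard and Massart(2006)]{BM06}
Blanchard, G.; and Massart, P. 2006. Discussion of ``Local Rademacher
complexities and oracle inequalities in risk minimization''.
\emph{Ann. Statist.}, 34(6). arXiv:0708.0094.

\bibitem[Chaudhuri and Dasgupta(2014)]{CD14}
Chaudhuri, K.; and Dasgupta, S. 2014. Rates of convergence for nearest neighbor
classification. In \emph{NIPS}, 3437--3445.

\bibitem[Devroye et~al.(1996)]{DGL96}
Devroye, L.; Gy\"orfi, L.; and Lugosi, G. 1996. \emph{A Probabilistic Theory of
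Pattern Recognition}. Springer.

\bibitem[D\"oring et~al.(2018)]{DGW18}
D\"oring, M.; Gy\"orfi, L.; and Walk, H. 2018. Rate of convergence of
$k$-nearest-neighbor classification rule. \emph{JMLR}, 18.

\bibitem[Flores-Velazco and Mount(2020)]{FM20}
Flores-Velazco, A.; and Mount, D.~M. 2020. Coresets for the nearest-neighbor
rule. In \emph{ESA}. arXiv:2002.06650.

\bibitem[Goldenshluger and Lepski(2011)]{GL11}
Goldenshluger, A.; and Lepski, O. 2011. Bandwidth selection in kernel density
estimation: oracle inequalities and adaptive minimax optimality.
\emph{Ann. Statist.}, 39(3).

\bibitem[Gottlieb et~al.(2014)]{GKN14}
Gottlieb, L.-A.; Kontorovich, A.; and Nisnevitch, P. 2014. Near-optimal sample
compression for nearest neighbors. In \emph{NIPS}, 370--378.

\bibitem[Gottlieb et~al.(2024)]{GSW24}
Gottlieb, L.-A.; Sharabi, T.; and Weiss, R. 2024. Weighted distance nearest
neighbor condensing. In \emph{ICML}. arXiv:2310.15951.

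\bibitem[Gy\"orfi et~al.(2026)]{GKW26}
Gy\"orfi, L.; Kroll, M.; and Walk, H. 2026. On public and private binary
classification with metric space valued predictors. arXiv:2605.31184.

\bibitem[Gy\"orfi and Weiss(2021)]{GW21}
Gy\"orfi, L.; and Weiss, R. 2021. Universal consistency and rates of convergence
of multiclass prototype algorithms in metric spaces. \emph{JMLR}, 22(151): 1--25.

\bibitem[Hanneke et~al.(2021)]{HKSW21}
Hanneke, S.; Kontorovich, A.; Sabato, S.; and Weiss, R. 2021. Universal Bayes
consistency in metric spaces. \emph{Ann. Statist.}, 49(4): 2129--2150.

\bibitem[Hart(1968)]{Hart68}
Hart, P.~E. 1968. The condensed nearest neighbor rule. \emph{IEEE Trans. Inform.
Theory}, 14(3).

\bibitem[Kerem and Weiss(2023)]{KW23}
Kerem, O.; and Weiss, R. 2023. On error and compression rates for prototype
rules. In \emph{AAAI}. arXiv:2206.08014.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
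Littlestone, N.; and Warmuth, M.~K. 1986. Relating data compression and
learnability. Unpublished.

\bibitem[McNemar(1947)]{McNemar47}
McNemar, Q. 1947. Note on the sampling error of the difference between correlated
proportions or percentages. \emph{Psychometrika}, 12(2).

\bibitem[Minsker(2012)]{Minsker12}
Minsker, S. 2012. Plug-in approach to active learning. \emph{JMLR}, 13.

\bibitem[Ndjia Njike and Siebert(2020)]{NS20}
Ndjia Njike, B.; and Siebert, X. 2020. K-NN active learning under local
smoothness assumption. arXiv:2001.06485.

\bibitem[Perchet and Rigollet(2013)]{PR13}
Perchet, V.; and Rigollet, P. 2013. The multi-armed bandit problem with
covariates. \emph{Ann. Statist.}, 41(2).

\bibitem[Tsybakov(2004)]{Tsybakov04}
Tsybakov, A.~B. 2004. Optimal aggregation of classifiers in statistical learning.
\emph{Ann. Statist.}, 32(1): 135--166.

\bibitem[Xue and Kpotufe(2018)]{XK18}
Xue, L.; and Kpotufe, S. 2018. Achieving the time of 1-NN, but the accuracy of
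$k$-NN. In \emph{AISTATS}, 1628--1636.

\end{thebibliography}

\newpage
\appendix
\part*{Supplementary Material}

Table~\ref{tab:rates} compares the compression rates discussed in the paper.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
Rule & Space & Compression rate & Source\\\hline
Proto-$k$-NN & separable, no ties & $O(n^{-2\beta/(2\beta+d)})$ & \citet{GW21}\\
OptiNet & Euclidean & $O(n^{-2\beta/(2\beta+d)})$ & \citet{KW23}\\\hline
Condensed OptiNet & doubling & $O(n^{-\beta(2+\alpha)/(2\beta+d)})$
 & Theorem~\ref{thm:upper}\\
ProtoComp, $\alpha\beta<1$ & Euclidean & $O(n^{-\beta(2+\alpha)/(2\beta+d)})$
 & Theorem~\ref{thm:pc}\\
Parameter-free $\widehat g_n$ & separable & $O(n^{-\beta(2+\alpha)/(2\beta+d)})$
 & Corollary~\ref{cor:adapt}\\
Any prototype rule & $\R^d$, any norm & $\Omega(n^{-\beta(2+\alpha)/(2\beta+d)})$
 & Theorem~\ref{thm:lower}
\end{tabular}
\caption{Compression rates at the minimax error rate, for $\alpha\beta<d$.}
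\label{tab:rates}
\end{table}

\part*{Proofs}

Since $\X$ is separable, $\mu(S)=1$, and we may assume that all samples lie in
$S$. We write $S_t=\{x\in S:\eta(x)\le t\}$. Two elementary facts are used
throughout. First, $\Delta_j(x)\ge\eta(x)$ whenever $j\ne g^*(x)$. Second, if each
class probability changes by at most $\varepsilon$, then so does each order
statistic, and hence $\eta$ and $\Delta_j$ change by at most $2\varepsilon$.

\section{Proof of Theorem \ref{thm:upper}}

Put $\tau=\gamma^\beta$. The assumption $\gamma\ge\gamma_n$ says that
$n\gamma^d\ge\tau^{-2}$. Let $A$ be the event, determined by $\bX'_n$, that every
$x\in S$ is at distance less than $2\gamma$ from the net. We use four lemmas,
which are proved at the end of this section.

\begin{lemma}\label{lem:lossless}
On $A$, the classifier $g_{n,\gamma}$ agrees with OptiNet at every point of $S$.
\end{lemma}

\begin{lemma}\label{lem:pack}
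For $0<r\le1$ and $t>0$, an $r$-separated subset of $S_t$ has at most
$C(t+r^\beta)^\alpha r^{-d}$ points.
\end{lemma}

\begin{lemma}\label{lem:label}
On $A$, for all $q\in\net$ and $j\in\Y$,
\[
\PROB\{\hY(q)=j\mid\bX'_n\}\le C\exp\big(-c\Delta_j(q)^2/\tau^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:int}
Assume only \eqref{eq:margin}, and let $\tau>0$ be arbitrary.
\begin{enumerate}
\item[(a)] $\int(1+\eta/\tau)^{-\alpha-1}d\mu\le C\tau^\alpha$.
\item[(b)] If a random classifier $g$ satisfies
$\PROB\{g(x)=j\}\le C(1+\Delta_j(x)/\tau)^{-\alpha-3}$ for all $x\in S$ and
$j\in\Y$, then $\EXP\,\Ex_p(g)\le C\tau^{p+\alpha}$ for $p=1,2$.
\end{enumerate}
\end{lemma}

\paragraph{The complement of $A$.}
By Lemma~\ref{lem:pack} with $t=1$, a maximal $\gamma/2$-separated subset of $S$
has at most $C\gamma^{-d}$ points. The balls of radius $\gamma/2$ around these
points cover $S$. If each of them contains some $X'_i$, then $A$ holds, because
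every $X'_i$ is at distance less than $\gamma$ from the net. By \eqref{eq:sdc},
\begin{equation}\label{eq:Ac}
\PROB\{A^c\}\le C\gamma^{-d}\exp(-cn\gamma^d)
\le C\gamma^{-d}\exp(-c\gamma^{-2\beta})\le C\gamma^{d+\beta(2+\alpha)}.
\end{equation}
Since $|\net|\le C\gamma^{-d}$, the event $A^c$ contributes $O(1)$ to the expected
size and $O(\tau^{2+\alpha})$ to $\EXP\,\Ex_p$. From now on we condition on a
value of $\bX'_n$ for which $A$ holds.

\paragraph{Error.}
Let $x\in S$ and let $q$ be its nearest net point. Then
$\Delta_j(x)\le\Delta_j(q)+4H\tau$, so
$\Delta_j(q)^2\ge\Delta_j(x)^2/2-16H^2\tau^2$. Lemmas~\ref{lem:lossless} and
\ref{lem:label} give
\[
\PROB\{g_{n,\gamma}(x)=j\mid\bX'_n\}\le C\exp\big(-c\Delta_j(x)^2/\tau^2\big).
\]
The error bounds follow from Lemma~\ref{lem:int}(b).

\paragraph{Size.}
Put $I=\lceil\log_2(1/\tau)\rceil$, $t_i=2^i\tau$ and $r_i=(t_i/(8H))^{1/\beta}$.
Since $1\le t_I<2$, the sets
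\[
Q_0=\net\cap S_{\tau},\qquad
Q_i=\net\cap(S_{t_i}\setminus S_{t_{i-1}}),\quad 1\le i\le I,
\]
partition the net. The radii $r_1,\dots,r_I$ form a geometric sequence with ratio
$2^{1/\beta}$ inside $[c\gamma,1]$. Hence, for each fixed real $a$,
\begin{equation}\label{eq:geom}
\sum_{i=1}^I r_i^{-a}\le C\Phi_a(\gamma).
\end{equation}

Let $i\ge1$, $q\in Q_i$ and $z\in S\cap B_{r_i}(q)$. For every $j\ne g^*(q)$,
\[
P_{g^*(q)}(z)-P_j(z)\ge\eta(q)-2Hr_i^\beta>t_i/4 .
\]
Thus $g^*(z)=g^*(q)$ and $\eta(z)>t_i/4$. Call $q$ \emph{clean} if
$\hY(z)=g^*(z)$ for every net point $z\in B_{r_i}(q)$. The points of $Q_0$ are
never called clean. We obtain
\begin{equation}\label{eq:clean}
e(q)\ge r_i\qquad\text{for every clean }q\in Q_i.
\end{equation}

We first count the points that are not clean. Since $r_i\le2^{i/\beta}\gamma$, the
doubling condition shows that $B_{r_i}(q)$ contains at most $C2^{iD/\beta}$ net
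points. By Lemma~\ref{lem:label}, each of them is mislabeled with probability at
most $C\exp(-c4^i)$. Lemma~\ref{lem:pack} gives
$|Q_i|\le C2^{i\alpha}\gamma^{\alpha\beta-d}$ for $i\ge0$. So the expected number
of net points that are not clean is at most
\begin{equation}\label{eq:unclean}
C\gamma^{\alpha\beta-d}\Big(1+\sum_{i\ge1}2^{i(\alpha+D/\beta)}\exp(-c4^i)\Big)
\le C\gamma^{\alpha\beta-d}.
\end{equation}

Next, let $q,q'\in Q_i$ be clean and kept, with $q$ scanned later. Then
$\rho(q,q')>e(q)/5\ge r_i/5$. By Lemma~\ref{lem:pack}, at most
$Cr_i^{\alpha\beta-d}$ clean points of $Q_i$ are kept. Summing over $i$ by
\eqref{eq:geom} and adding \eqref{eq:unclean} gives
$C\Phi_{d-\alpha\beta}(\gamma)$. \qed

\subsection{Proof of Lemma \ref{lem:lossless}}
This is a variant of the coreset argument of \citet{FM20}. Let $x\in S$, let $q$
be its nearest net point, and let $z$ be its nearest kept point. If $q$ is kept,
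then $z=q$. Otherwise some kept $q'$ satisfies $\gamma\le\rho(q,q')\le e(q)/5$.
Since $\rho(x,q)<2\gamma$,
\[
\rho(q,z)\le\rho(q,x)+\rho(x,q')\le2\rho(x,q)+\rho(q,q')<5\rho(q,q')\le e(q).
\]
Hence $\hY(z)=\hY(q)$. \qed

\subsection{Proof of Lemma \ref{lem:pack}}
The balls of radius $r/2$ around the points are disjoint, and each has mass at
least $\kappa(r/2)^d$. Their intersections with $S$ lie in $S_{t+2Hr^\beta}$,
which has mass at most $c^*(t+2Hr^\beta)^\alpha$. \qed

\subsection{Proof of Lemma \ref{lem:label}}
Write $\Delta=\Delta_j(q)$. For $\Delta<8H\tau$ the claim holds by the choice of
$C$, so assume $\Delta\ge8H\tau$. As in \citet{KW23}, the separation of the net
gives $B_{\gamma/2}(q)\subseteq V_q$, so $w=\mu(V_q)\ge\kappa(\gamma/2)^d$. On $A$
we also have $V_q\cap S\subseteq B_{2\gamma}(q)$. Therefore
$P_{g^*(q)}-P_j\ge\Delta-4H\tau\ge\Delta/2$ on $V_q\cap S$.

Given $\bX'_n$, the variables
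$Z_i=\IND{X_i\in V_q}(\IND{Y_i=g^*(q)}-\IND{Y_i=j})$ are i.i.d., with
$\EXP Z_i\ge w\Delta/2$ and $\EXP Z_i^2\le w$. Since $\exp(-y)\le1-y+y^2$ for
$|y|\le1$, we get $\EXP\exp(-\Delta Z_i/4)\le1-w\Delta^2/16$. The event
$\hY(q)=j$ implies $\sum_iZ_i\le0$. By Markov's inequality, its probability is at
most $\exp(-nw\Delta^2/16)\le\exp(-c\Delta^2/\tau^2)$. \qed

\subsection{Proof of Lemma \ref{lem:int}}
For (a), split the integral over the sets $\{\eta\le\tau\}$ and
$\{2^{i-1}\tau<\eta\le2^i\tau\}$. By \eqref{eq:margin} it is at most
$c^*\tau^\alpha(1+\sum_{i\ge1}2^{i\alpha-(i-1)(\alpha+1)})\le C\tau^\alpha$.
For (b), write
\[
\EXP\,\Ex_p(g)=\sum_{j}\int\Delta_j(x)^p\,\PROB\{g(x)=j\}\,\mu(dx).
\]
Where $\Delta_j>0$ we have $\Delta_j\ge\eta$. Since $p\le2$, the integrand is at
most $C\tau^p(1+\eta/\tau)^{-\alpha-1}$, and (a) applies. \qed

\section{Proof of Theorem \ref{thm:lower}}

We use grids of cells with small margin, as in \citet{AT07}, with two changes.
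All scales appear in the same distribution. Moreover, within each cell one class
surrounds the other, which forces an accurate classifier to place a prototype
there.

\paragraph{The distribution.}
Let $\theta=d/(\alpha\beta)\ge1$. For $i\ge1$ put
\[
R_i=2^{-i},\qquad U_i=[R_i,2R_i]^d,\qquad
\ell_i=\lceil R_i^{1-\theta}\rceil,\qquad
h_i=R_i/\ell_i\in[R_i^\theta/2,\,R_i^\theta].
\]
Divide $U_i$ into $\ell_i^d$ cubes of side $h_i$, called \emph{blocks}. Distinct
blocks have disjoint interiors. A block with center $a$ and side $h$ has a
\emph{core} $O$ and a \emph{frame} $F$, given by
\[
O=\{x:\|x-a\|_\infty\le h/8\},\qquad
F=\{x:h/4\le\|x-a\|_\infty\le3h/8\}.
\]
Let $S$ be the compact set formed by all cores, all frames and the origin, and
let $\mu$ be uniform on $S$. Set $P_1=(1+h^\beta)/2$ on $O$,
$P_1=(1-h^\beta)/2$ on $F$, $P_1(0)=1/2$, and $P_2=1-P_1$. Thus $\eta=h^\beta$ on
$O\cup F$.

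All norms on $\R^d$ are equivalent, so it suffices to verify
Definition~\ref{def:class} for $\|\cdot\|_\infty$.

For \eqref{eq:holder}, take $x,z\in S$ with $P_1(x)\ne P_1(z)$, lying in blocks of
sides $h\ge h'$, where $h'=0$ for the origin. Then $\|x-z\|_\infty\ge h/8$ and
$|P_1(x)-P_1(z)|\le h^\beta$. So \eqref{eq:holder} holds with $H=8$. It extends
to all of $\R^d$ if we define
$P_1(x)=\min\{1,\inf_{z\in S}(P_1(z)+8\|x-z\|_\infty^\beta)\}$ off $S$.

For \eqref{eq:margin}, note that $h_i^\beta\le t$ implies
$R_i^d\le(2h_i)^{\alpha\beta}\le Ct^\alpha$. The volumes $R_i^d$ decrease
geometrically, so $\mu\{\eta\le t\}\le Ct^\alpha$.

For \eqref{eq:sdc}, note that $S$ fills a fixed fraction of every block. Let
$x\in S\cap U_i$ and $r\le1$.
\begin{itemize}
\item If $r\le2h_i$, then $x$ lies in a cube of side $h_i/8$ contained in $S$. So
$B_r(x)\cap S$ contains a cube of side $r/16$.
\item If $2h_i<r\le2R_i$, then $x$ lies in a cube made of
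$\lfloor r/(2h_i)\rfloor^d$ blocks of $U_i$. Its side is between $r/4$ and $r/2$,
so it is contained in $B_r(x)$.
\item If $r>2R_i$, choose $j$ with $2R_j<r\le4R_j$. Both $x$ and $U_j$ lie in
$[0,2R_j]^d$, so $U_j\subseteq B_r(x)$. This argument also covers $x=0$.
\end{itemize}
In each case $\mu(B_r(x))\ge cr^d$.

\begin{lemma}\label{lem:block}
If the interior of a block of side $h$ contains no prototype of $g$, then
\[
\lambda\{x\in O\cup F: g(x)\ne g^*(x)\}\ge(h/20)^d .
\]
\end{lemma}

Call such a block \emph{empty}. By the lemma, each empty block contributes at
least $ch^{d+\beta}$ to the excess error. At most $K$ blocks are not empty.

If $\alpha\beta=d$, then $\ell_i=1$ and $h_i=2^{-i}$. One of $U_1,\dots,U_{K+1}$
is empty, so the excess error is at least $c2^{-(d+\beta)K}$.

If $\alpha\beta<d$, then $\ell_i\to\infty$. Let $i$ be the first index with
$\ell_i^d\ge2K$. Since $\ell_1\le C$ and $\ell_{j+1}\le2^\theta\ell_j$, we have
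$\ell_i^d\le CK$. Also $\ell_i^d=R_i^dh_i^{-d}\ge h_i^{\alpha\beta-d}$, so
$h_i\ge cK^{-1/(d-\alpha\beta)}$. At least $K$ blocks of $U_i$ are empty. Hence
\[
L(g)-L^*\ge cKh_i^{d+\beta}\ge cK^{1-\frac{d+\beta}{d-\alpha\beta}}
=cK^{-\frac{\beta(1+\alpha)}{d-\alpha\beta}},
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:block}}
In any normed space, if $y$ lies on the segment from $x$ to $q$, then
$\rho(y,q)=\rho(x,q)-\rho(x,y)$. By the triangle inequality,
\begin{equation}\label{eq:star}
\rho(y,z)-\rho(y,q)\ge\rho(x,z)-\rho(x,q)\qquad\text{for every }z.
\end{equation}
So strict and weak comparisons in favor of $q$ both pass from $x$ to $y$. Hence
every nonempty cell $V_q$ is star-shaped about $q$, with ties taken into account.

Fix a prototype $q$. Let $a$ be the center of the block, so that
$\|q-a\|_\infty\ge h/2$. We claim that
\begin{equation}\label{eq:frame}
\lambda(V_q\cap F)\ge5^{-d}\lambda(V_q\cap O).
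\end{equation}
Use the polar coordinates $x=q+tu$ with $\|u\|_\infty=1$ and $t>0$. In these
coordinates $\lambda$ is the product of $t^{d-1}dt$ and a measure on directions.
Consider a ray that meets $V_q\cap O$. It crosses $O$ for $t$ in an interval
$[b,b']$ with $b'-b\le h/4$, and it lies in $V_q$ for $0\le t\le b$.

The function $\phi(t)=\|q+tu-a\|_\infty$ is $1$-Lipschitz, with $\phi(0)\ge h/2$
and $\phi(b)\le h/8$. Hence the set $J=\{t\in[0,b]:h/4\le\phi(t)\le3h/8\}$ has
measure at least $h/8$, and the ray lies in $V_q\cap F$ for $t\in J$. Every
$t\in J$ satisfies $t\ge h/8$ and $b'-t\le\phi(t)+\phi(b')\le h/2$, and therefore
$b'\le5t$. It follows that
\[
\int_Jt^{d-1}dt\ge\frac h8\Big(\frac{b'}5\Big)^{d-1}
\ge5^{-d}\int_b^{b'}t^{d-1}dt .
\]
Integrating over directions proves \eqref{eq:frame}.

Now sum \eqref{eq:frame} over the prototypes with label $1$. Since $g^*=1$ on $O$
and $g^*=2$ on $F$, the set in the lemma has measure at least
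\[
\lambda(O\cap\{g\ne1\})+\lambda(F\cap\{g=1\})\ge5^{-d}\lambda(O)=(h/20)^d,
\]
as required. \qed

\section{Proof of Theorem \ref{thm:pc}}

We keep the notation of the proof of Theorem~\ref{thm:upper}.

\paragraph{Part (a).}
By \eqref{eq:Ac} and \eqref{eq:unclean}, the event $A^c$, the points that are not
clean and the possible default point together contribute at most
$C(1+\gamma^{\alpha\beta-d})$. This is within the claimed bound. It remains to
count the clean points that qualify for retention.

Fix $i\ge1$ and put $r=\max\{r_i,\gamma\}$, so that $r\asymp r_i$ and $r\le1$. Let
$q\in Q_i$ be clean, and suppose that some $x\in V_q$ has a second nearest net
point $q'$ with $\hY(q')\ne\hY(q)$. By \eqref{eq:clean} and the separation of the
net, $\rho(q,q')\ge r$. The segment from $x$ to $q'$ contains a point $y$
equidistant from $q$ and $q'$. Applying \eqref{eq:star} with $q'$ in place of $q$
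gives $\rho(y,z)\ge\rho(y,q')=\rho(y,q)$ for every net point $z\ne q$. So $y$ lies
in the closed Voronoi cell of $q$, and $\rho(y,q)\ge r/2$.

This closed cell is convex and contains the closed ball of radius $\gamma/2$
around $q$. Hence it contains a right circular cone of height $r/2$, pointing
toward $y$, whose base is centered at $q$ and has radius $\gamma/2$. The cone has
volume $cr\gamma^{d-1}$ and lies in $B_r(q)$. The cones of distinct net points
overlap only in null sets.

By Lemma~\ref{lem:pack}, a maximal $r$-separated subset of $Q_i$ has at most
$Cr^{\alpha\beta-d}$ points. The balls of radius $2r$ around them contain all the
cones, and have total volume at most $Cr^{\alpha\beta}$. So at most
$C\gamma^{-(d-1)}r_i^{\alpha\beta-1}$ clean points of $Q_i$ qualify. Summing over
$i$ by \eqref{eq:geom} proves (a).

\paragraph{Part (b).}
Let $X$ be uniform on $[0,1]^{d-1}\times([-2,-1]\cup[1,2])$. Let $Y=1$ on the
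upper cube and $Y=2$ on the lower one. Then $\eta=1$ on $S$, and the distribution
lies in every class $\cls$. Since $|\gpc|\ge1$, we may assume that $\gamma\le1/2$
is small enough. By \eqref{eq:Ac} and Lemma~\ref{lem:label}, with probability at
least $1/2$ the event $A$ holds and all net points have their Bayes labels. Assume
this.

The points equidistant from three net points lie in finitely many affine
subspaces of dimension at most $d-2$. So for almost every $u\in[0,1]^{d-1}$, the
segment $\{u\}\times[-1,1]$ avoids them. By continuity, this segment contains a
point $y=(u,h)$ whose distances to the upper and to the lower part of the net are
equal. The two nearest net points of $y$ have different labels, so the first of
them, $q$, is retained.

By symmetry, suppose that $q$ is in the upper cube. Then
$\rho(y,q)\le1-h+2\gamma$, while the last coordinates of $y$ and $q$ differ by at
least $1-h$. So the squared distance from $u$ to the projection of $q$ on
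$\R^{d-1}$ is at most $4\gamma(1-h)+4\gamma^2\le10\gamma$. Thus the balls of
radius $\sqrt{10\gamma}$ around the projections of the retained points cover
almost all of $[0,1]^{d-1}$. This requires at least $c\gamma^{-(d-1)/2}$ points.
\qed

\section{Proof of Theorem \ref{thm:metric}}

Put $\tau=k^{-1/2}$. The choice of $k$ gives $\tau\asymp m^{-s}$ and
$n\asymp mk$. Since $\tau^{\log i/\log m}=(\tau m^s)^{\log i/\log m}\,i^{-s}$,
\begin{equation}\label{eq:theta}
\vartheta_i\asymp i^{-s}\log^2(\mathrm em/i),\qquad 1\le i\le m.
\end{equation}
For $x\in S$ and $0<u<1$, let $B(x;u)$ and $\bar B(x;u)$ be the open and the
closed ball around $x$ of radius $\sup\{r\ge0:\mu(B_r(x))\le u\}$. Continuity of
measure and \eqref{eq:gl} give
\begin{equation}\label{eq:ball}
\mu(B(x;u))\le u\le\mu(\bar B(x;u)),\qquad
|P_j(z)-P_j(x)|\le Hu^s\quad\text{for }z\in S\cap\bar B(x;u).
\end{equation}
Let $\xi(z)=\max_j|\hP_j(z)-P_j(z)|$. We need the following standard estimate;
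compare \citet{CD14}.

\begin{lemma}\label{lem:knn}
For all $z\in S$ and $t\ge0$, $\ \PROB\{\xi(z)>t\}\le C\exp(-ct/\tau)$.
\end{lemma}

\paragraph{Size.}
If $\widehat\eta(z)\le\vartheta_i$, then either $\eta(z)\le2\vartheta_i$ or
$\xi(z)>\eta(z)/4$. The point $X'_i$ is independent of $\D_n$. So by
\eqref{eq:margin} and Lemmas~\ref{lem:knn} and \ref{lem:int}(a), it is kept with
probability at most $C\vartheta_i^\alpha+C\tau^\alpha\le C\vartheta_i^\alpha$. By
\eqref{eq:theta} and $\alpha s<1$,
\[
\EXP|\widetilde g_{n,k}|
\le Cm^{1-\alpha s}\int_0^1y^{-\alpha s}\log^{2\alpha}(\mathrm e/y)\,dy
\le Cn^{\frac{1-\alpha s}{2s+1}}=Cn\cdot n^{-\frac{s(2+\alpha)}{2s+1}}.
\]

\paragraph{Error.}
Fix $x\in S$ and $j\in\Y$, and put $t=\Delta_j(x)$ and $v=t/\tau$. By
Lemma~\ref{lem:int}(b), it suffices to show that
\begin{equation}\label{eq:goal}
\PROB\{\widetilde g_{n,k}(x)=j\}\le C(1+v)^{-\alpha-3}.
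\end{equation}
We may assume $v\ge1$, so in particular $\eta(x)\le t$. Let $u=(t/(10H))^{1/s}$,
and note that $mu\asymp v^{1/s}$.

Call a point $z\in S\cap\bar B(x;u)$ \emph{accurate} if $\xi(z)\le t/10$. By
\eqref{eq:ball}, such a point has $|\hP_l(z)-P_l(x)|\le t/5$ for all $l$. It
follows that $\hP_{g^*(x)}(z)>\hP_j(z)$ and $\widehat\eta(z)\le2t$.

Let $i_0$ be the largest index with $\vartheta_{i_0}\ge2t$. As $\vartheta_1>2$ and
$\vartheta_m=\tau<2t$, we have $1\le i_0<m$. Let $J$ be the first index with
$X'_J\in\bar B(x;u)$, or $\infty$ if there is none. Suppose that $J\le i_0$, that
$X'_J$ is accurate, and that every $X'_i\in B(x;u)$ with $i\le m$ is accurate.
Then $X'_J$ is kept, so the kept point nearest to $x$ lies in $\bar B(x;u)$. If
its index is not $J$, then its index is larger. In that case it is strictly closer
to $x$ than $X'_J$, and so it lies in $B(x;u)$. Either way it is accurate, and
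$\widetilde g_{n,k}(x)\ne j$. Conditioning on $\bX'_n$ and using
Lemma~\ref{lem:knn} and \eqref{eq:ball}, we obtain
\begin{equation}\label{eq:fail}
\PROB\{\widetilde g_{n,k}(x)=j\}\le\exp(-i_0u)+C(1+mu)\exp(-cv).
\end{equation}

It remains to bound $i_0u$ from below. Let $i=i_0+1\le2i_0$. Since
$\vartheta_i<2t$ and $s\le1$, \eqref{eq:theta} gives
\[
iu\ge c\log^{2/s}(\mathrm em/i)\ge c\log^2(\mathrm em/i).
\]
If $m/i\ge\sqrt v$, this is at least $c\log^2(\mathrm ev)$. Otherwise
$iu\ge mu/\sqrt v\ge c\sqrt v\ge c\log^2(\mathrm ev)$. So the right-hand side of
\eqref{eq:fail} is at most $\exp(-c\log^2(\mathrm ev))+Cv^{1/s}\exp(-cv)$. This
decays faster than any power of $v$, and \eqref{eq:goal} follows. \qed

\subsection{Proof of Lemma \ref{lem:knn}}
We may assume $C_0\tau\le t\le1$ for a large constant $C_0$. Let
$u=(t/(2H))^{1/s}$. Then $nu\ge ck(t/\tau)^{1/s}\ge ckt/\tau\ge2k$. By Chernoff's
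bound, $\bar B(z;u)$ contains at least $k$ of the $X_i$, except with probability
at most $\exp(-nu/8)\le\exp(-ct/\tau)$. When it does, \eqref{eq:ball} shows that
the conditional mean of $\hP_j(z)$ given $X_1,\dots,X_n$ is within $t/2$ of
$P_j(z)$. Hoeffding's inequality then bounds the conditional probability of
$\xi(z)>t$ by $2M\exp(-kt^2/2)\le2M\exp(-ct/\tau)$. \qed

\section{Proof of Theorem \ref{thm:select}}

For an ordered pair $(g,g')$ in $\G$, let $Z=\IND{g(X)\ne Y}-\IND{g'(X)\ne Y}$.
Then $\EXP Z=L(g)-L(g')$, and
\[
\sigma^2:=\EXP Z^2=\int_{\{g\ne g'\}}\big(P_{g(x)}(x)+P_{g'(x)}(x)\big)\,\mu(dx)
\le\mu\{g\ne g'\}.
\]

\begin{lemma}\label{lem:cs}
$\EXP Z\le\sigma\sqrt{M\Ex_2(g)}$.
\end{lemma}

Let $U$ and $W$ be the sums of $Z$ and of $Z^2$ over the validation sample, so
that $T(g,g')=U_+^2/W\le W$. Put $b=2\log(2n|\G|)$. Both $Z$ and $Z^2$ take values
in $[-1,1]$ and have variance at most $\sigma^2$. By Bernstein's inequality and a
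union bound, with probability at least $1-4|\G|^2\exp(-b)=1-n^{-2}$, all pairs
satisfy
\begin{equation}\label{eq:bern}
\max\big\{|U-n\EXP Z|,\ |W-n\sigma^2|\big\}
\le\sqrt{2n\sigma^2b}+2b\le n\sigma^2/2+3b .
\end{equation}
We work on this event.

\paragraph{Size.}
If $W\le b$, then $T(g,g')\le b$. If $W>b$, then $n\sigma^2\le2W+6b\le8W$. In that
case Lemma~\ref{lem:cs} and \eqref{eq:bern} give
$U\le\sqrt W\,(\sqrt{8Mn\Ex_2(g)}+6\sqrt b)$. In both cases
\[
T(g,g')\le16Mn\Ex_2(g)+72b .
\]
Let $g_0$ attain the minimum in the definition of $\omega$. The criterion in
\eqref{eq:select} is at most $Cn\omega$ at $g_0$, and hence also at $\widehat g$.
Therefore
\[
|\widehat g|\le Cn\omega\qquad\text{and}\qquad T(\widehat g,g_0)\le Cn\omega .
\]

\paragraph{Error.}
We may assume $\omega\le1$. Consider the pair $(\widehat g,g_0)$. We have
$U\le\sqrt{Cn\omega W}$, $W\le2n\sigma^2+3b$ and $b\le2n\omega$. So
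\eqref{eq:bern} gives
\begin{equation}\label{eq:diff}
\Ex_1(\widehat g)-\Ex_1(g_0)\le C(\sigma\sqrt\omega+\omega).
\end{equation}
Put $t=\omega^{1/(2+\alpha)}$ and $\varepsilon=t^{1+\alpha}$, so that
$\omega=t\varepsilon\le\varepsilon$. For any classifier $g$, splitting according
to whether $\Delta_{g(x)}(x)\le t$ and using \eqref{eq:margin} gives
\[
\Ex_1(g)\le c^*t^{1+\alpha}+\Ex_2(g)/t,
\qquad
\mu\{g\ne g^*\}\le c^*t^\alpha+\Ex_1(g)/t .
\]
The first bound yields $\Ex_1(g_0)\le C\varepsilon$. The second then yields
$\sigma^2\le\mu\{\widehat g\ne g_0\}\le C(\varepsilon+\Ex_1(\widehat g))/t$.
Substituting in \eqref{eq:diff},
\[
\Ex_1(\widehat g)
\le C\varepsilon+C\sqrt{\varepsilon\,(\varepsilon+\Ex_1(\widehat g))}
\le C\varepsilon+\tfrac12\Ex_1(\widehat g).
\]
Hence $\Ex_1(\widehat g)\le C\varepsilon=C\omega^{(1+\alpha)/(2+\alpha)}$. \qed

\subsection{Proof of Lemma \ref{lem:cs}}
Fix $x$, and let $j=g(x)$ and $l=g'(x)$. Suppose that $P_l>P_j$ at $x$. Since
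$P_l\le P_{(1)}$ and $P_{(1)}\ge1/M$,
\[
P_l-P_j\le P_l\Big(1-\frac{P_j}{P_{(1)}}\Big)=\Delta_j\frac{P_l}{P_{(1)}}
\le\Delta_j\sqrt{\frac{P_l}{P_{(1)}}}\le\Delta_j\sqrt{MP_l}.
\]
The resulting inequality is trivial when $P_l\le P_j$. Integrate it over
$\{g\ne g'\}$ and apply the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Corollary \ref{cor:adapt}}
Apply Theorem~\ref{thm:select} conditionally on $\D_n$ and $\bX'_n$. Every
candidate has at most $n$ prototypes, so Jensen's inequality gives
\[
\frac{\EXP|\widehat g_n|}{n}\le C\,\EXP\omega+n^{-2},\qquad
\EXP L(\widehat g_n)-L^*\le C(\EXP\omega)^{\frac{1+\alpha}{2+\alpha}}+n^{-2}.
\]
By \citet[Corollary 4]{GW21}, in any separable metric space and for any
distribution, the error of Proto-NN with $m_n$ prototypes tends to $L^*$ almost
surely, provided that $m_n\to\infty$ and $m_n/n\to0$. Since
$\Ex_2\le\Ex_1\le1$ and $|\G|=O(\log n)$, it follows that $\EXP\omega\to0$. Taking
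$\alpha=0$ proves the first claim.

Under \eqref{eq:margin} and \eqref{eq:gl}, some power of two $k<n$ meets the
requirement of Theorem~\ref{thm:metric}. Hence
\[
\EXP\omega\le Cn^{-\frac{s(2+\alpha)}{2s+1}}+\frac{C\log n}{n}
\le Cn^{-\frac{s(2+\alpha)}{2s+1}},
\]
because $\alpha s<1$ makes the exponent $s(2+\alpha)/(2s+1)$ smaller than one.
This proves the second claim. The last claim is the case $s=\beta/d$. \qed

\end{document}
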